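# Exactly median-unbiased and efficient estimation of the AR(1) autocorrelation with unknown innovation distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first order autoregression without intercept and with zero-median innovations, the median of the ratios of consecutive observations is exactly median unbiased. At the Gaussian model, its asymptotic variance is $\pi^2/4=2.47$ times that of the sample autocorrelation. Montañés and Ruiz (2026) reach a factor of 2 at white noise, with an estimator not known to be median unbiased. We study how far the factor can fall while unbiasedness remains exact and distribution-free. The optimal factor is $\pi/2$ for innovations with zero conditional median, and 1 for conditionally symmetric innovations. Both are attained by non-randomized estimators that are median unbiased for every real coefficient. For independent but not identically distributed zero-median innovations, the factor is at least $\pi^2/(4\pi-4)=1.15$. When the mean is unknown and the innovations are exchangeable, a randomized estimator attains the factor 1 and is exactly median unbiased for $|\phi|\le 1-C_1T^{-1/10}$, where $\phi$ is the coefficient, $T$ the sample size and $C_1$ an absolute constant. Finally, over all moving averages with symmetric innovations, every median-unbiased estimator of an autocorrelation is degenerate.

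## 1 Introduction

The persistence of a time series is usually measured by its sample autocorrelations, which are biased in finite samples. Median-unbiased estimators are an attractive remedy, because their defining property survives monotone transformations. For the first order autoregressive, AR(1), model, Andrews (1993) obtains an exactly median-unbiased estimator when the innovation distribution is specified up to scale. Procedures that avoid this specification are typically justified asymptotically; see, for example, So and Shin (1999), Hansen (1999) and Andrews, Li and Zheng (2026).

The exception is the median of the ratios $y_t/y_{t-1}$, due to Hurwicz (1950). Zieliński (1999) proves that it is exactly median unbiased for independent zero-median innovations, and Luger (2006) removes independence. However, it needs a known centre, and its asymptotic variance at the Gaussian model is 2.47 times that of the sample autocorrelation. Building on Reschenhofer (2019), Montañés and Ruiz (2026) study a Quasi-Maximum Likelihood (QML) estimator and a plug-in estimator based on the same ratios. Their factors at white noise are 2 and 2.06, and no exact unbiasedness is claimed for them. Lemma 3.1 of Montañés and Ruiz (2026) also states that the median of the lag-$h$ ratios is median unbiased for the autocorrelation $\rho(h)$ of any linear process with zero-median innovations.

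In this paper, we ask how much efficiency is compatible with exact, distribution-free median unbiasedness. Table 1 collects the answers. We know of no earlier estimator with this property that improves on 2.47, and of none that allows for an unknown mean. We also show that the extension to general linear processes is false, and that no other non-degenerate estimator can replace the median of ratios in that statement.

**Table 1.** Asymptotic variance of exactly median-unbiased estimators at the stationary Gaussian AR(1), relative to the sample autocorrelation.

| Innovations over which unbiasedness holds | Hurwicz | This paper | Lower bound |
|---|---|---|---|
| Zero conditional median | 2.47 | $\pi/2=1.57$ | $\pi/2$ |
| Independent, zero median | 2.47 | $\pi/2$ | $\pi^2/(4\pi-4)=1.15$ |
| Conditionally symmetric about zero | 2.47 | 1 | 1 |
| Exchangeable, unknown mean (randomized estimator, $\lvert\phi\rvert\le 1-C_1T^{-1/10}$) | not applicable | 1 | 1 |

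Our estimators invert a bounded martingale that imitates the conditional rejection probability of a Gaussian test. This is the hedging strategy for a digital option. Related constructions are used for sequential tests by Koning and van Meer (2026), and for confidence intervals for a bounded mean by Martinez-Taboada and Ramdas (2026). To obtain a point estimator, we make the martingale monotone in the parameter on every sample path while keeping its mean exactly one half. For an unknown mean, the main new ingredient is a monotonicity property of permuted autoregressions that holds for every data set. The lower bounds use the testing argument of Pfanzagl (1970). The constant $\pi/2$ is the usual information bound under a conditional median restriction (Newey and Powell, 1990), and our contribution there is to attain it with exact unbiasedness.

Section 2 introduces the models. Section 3 constructs the estimators and derives their properties. Section 4 proves the lower bounds and the impossibility result, and Section 5 concludes.

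## 2 Median unbiasedness: Models and extant estimators

In this section, we define the classes of innovations and the estimating functions used later.

### 2.1 Models

We observe $y_0,\dots,y_T$, where $y_0$ has an arbitrary distribution and
$$
y_t=\phi y_{t-1}+\varepsilon_t,\qquad t=1,\dots,T. \tag{1}
$$
Let $\mathcal F_t=\sigma(y_0,\dots,y_t)$. We consider four classes, none of which imposes moment conditions.

- $\mathcal M$: every $y_t$ is almost surely non-zero, and $P(\varepsilon_t>0\mid\mathcal F_{t-1})=P(\varepsilon_t<0\mid\mathcal F_{t-1})=1/2$.
- $\mathcal I$: the members of $\mathcal M$ in which $y_0,\varepsilon_1,\dots,\varepsilon_T$ are independent.
- $\mathcal S$: the members of $\mathcal M$ in which $\varepsilon_t$ is symmetric about zero given $\mathcal F_{t-1}$. Any form of conditional heteroscedasticity is allowed.
- $\mathcal E$: the innovations are exchangeable given $y_0$. Their location is unrestricted, so this class contains every AR(1) with unknown mean and i.i.d. innovations.

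An estimator $\hat\phi$, possibly randomized, is *median unbiased* over a class if every member of the class satisfies
$$
P(\hat\phi<\phi)\le\tfrac12\quad\text{and}\quad P(\hat\phi>\phi)\le\tfrac12. \tag{2}
$$
Both probabilities equal one half whenever $P(\hat\phi=\phi)=0$.

Asymptotic statements refer to the *standard case*: $|\phi|<1$ is fixed, the innovations are i.i.d. with finite positive variance, and $y_t$ is the stationary solution of (1). Then $\rho(h)=\phi^h$, and the sample autocorrelation $r(1)$ has asymptotic variance $1-\phi^2$.

We use the functional central limit theorem (FCLT) of Billingsley (1968, Theorem 23.1): normalized partial sums of stationary, ergodic, square integrable martingale differences converge to Brownian motion. Throughout, $\Phi$ is the standard normal distribution function, and $C$ is a constant that may change from line to line.

### 2.2 Monotone estimating functions

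Let $x_t=y_t/y_{t-1}$. Take an odd non-decreasing function $\psi$ that is positive on $(0,\infty)$. Take a measurable weight $w$ with $yw(y)>0$ for $y\neq0$ and $|w(y)|\le C(1+|y|)$. Then
$$
u_t(a)=w(y_{t-1})\,\psi(ay_{t-1}-y_t) \tag{3}
$$
is non-decreasing in $a$ and has the sign of $a-x_t$. The point where $\sum_tu_t(a)$ changes sign is a generalized M-estimator; see Denby and Martin (1979). The choice $w=\psi=\operatorname{sign}$ gives the Hurwicz estimator. With $w(y)=y$, the sign function gives least absolute deviations and the identity gives least squares.

In $\mathcal M$, the signs of $x_t-\phi$ are independent fair coins, so the Hurwicz estimator satisfies (2) for odd $T$. This argument fails for other weights. They depend on past signs, and so $\sum_tu_t(\phi)$ need not have median zero.

## 3 Median-unbiased estimators via monotone martingales

In this section, we convert a monotone estimating function into an exactly median-unbiased estimator with the same first order behaviour as its root. We then apply the conversion with known and with unknown centre.

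### 3.1 The recursion

Let the parameter space $\Theta$ be $\mathbb R$ or a compact interval, and let $\mathcal G_0\subset\dots\subset\mathcal G_n$ be $\sigma$-fields generated by the data. For $j=1,\dots,n$, let $\xi_j(a)$ be $\mathcal G_j$-measurable and non-decreasing in $a\in\Theta$. Put $v_j=1-j/n$ and
$$
I(p)=\Phi'(\Phi^{-1}(p)),\qquad I(0)=I(1)=0.
$$
The function $I$ is concave, since $I''=-1/I$. Define
$$
p_0(a)=\tfrac12,\qquad p_j(a)=H_j\big(p_{j-1}(a),\xi_j(a)\big),\qquad
\hat\phi=\inf\{a\in\Theta:p_n(a)\ge V(a)\}, \tag{4}
$$
with $\inf\emptyset=\sup\Theta$. The update $H_j$ and the threshold $V$ follow one of two rules.

**Rule A** requires $E[\xi_j(\phi)\mid\mathcal G_{j-1}]=0$ and $|\xi_j(a)|\le\beta$, for some $\mathcal G_0$-measurable $\beta>0$. The update is
$$
H_j(p,\xi)=p+\xi\min\Big\{\frac{I(p)}{\sqrt{v_{j-1}}},\frac p\beta,\frac{1-p}\beta\Big\}.
$$
The threshold is a single uniform variable on $(0,1)$, independent of the data.

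**Rule B** requires $\xi_j(\phi)$ to be symmetric about zero given $\mathcal G_{j-1}$. Fix $k\ge1$, and let $\lfloor\cdot\rfloor_k$ round down to the grid of multiples of $2^{-k}$. The update is
$$
H_j(p,\xi)=p+\operatorname{sign}(\xi)\Big\lfloor\min\Big\{\frac{|\xi|I(p)}{\sqrt{v_{j-1}}},\,p,\,1-p\Big\}\Big\rfloor_k .
$$
The threshold $V(a)$ is non-increasing in $a$. At the true value, $V(\phi)$ is independent of $\mathcal G_n$ and uniform on the $2^k$ midpoints of the grid in $[0,1]$.

**Lemma 3.1.** *Under either rule, $\hat\phi$ satisfies (2) whenever $\phi\in\Theta$.*

*Proof.* A concave function on $[0,1]$ that lies between $0$ and $\min(p,1-p)$ has Lipschitz constant at most one. Hence, before rounding, $H_j(p,\xi)-p$ is 1-Lipschitz in $p$ and bounded in absolute value by $\min(p,1-p)$. After rounding, its values at adjacent grid points still differ by at most one grid step. Therefore $H_j$ is non-decreasing in $p$ and takes values in $[0,1]$. Under Rule B it also preserves the grid. It is clearly non-decreasing in $\xi$.

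By induction, $p_n(a)$ is non-decreasing in $a$. So, for every $a\in\Theta$,
$$
\{\hat\phi<a\}\subset\{p_n(a)\ge V(a)\}\subset\{\hat\phi\le a\}. \tag{5}
$$
The increment $H_j(p,\xi)-p$ is linear in $\xi$ under Rule A and odd in $\xi$ under Rule B. Thus $p_j(\phi)$ is a martingale, and $P(p_n(\phi)\ge V(\phi))=Ep_n(\phi)=1/2$. Now apply (5) with $a=\phi$. ∎

The next lemma identifies the limit. Write $X_j(a)=\sum_{i\le j}\xi_i(a)$, and let $n\to\infty$ as $T\to\infty$.

**Lemma 3.2.** *Suppose that $\beta\to_p0$ under Rule A, or that $2^{-k}\le n^{-2}$ under Rule B. Suppose also that there is $\lambda>0$ such that, for every real $c$, the point $a_T=\phi+c/\sqrt T$ eventually lies in $\Theta$ and the following conditions hold.*

1. *$X_{\lfloor ns\rfloor}(\phi)$ converges weakly to a standard Brownian motion $W_s$ on $[0,1]$, and $\max_j|\sum_{i\le j}\xi_i(\phi)^2-j/n|\to_p0$.*
2. *The differences $\zeta_j=\xi_j(a_T)-\xi_j(\phi)$ satisfy $\max_j|\sum_{i\le j}\zeta_i-\lambda cj/n|\to_p0$. Also, $\max_jE[|\zeta_j|\mathbf 1_{A_T}]=O(1/n)$ for some events $A_T\in\mathcal G_0$ with $P(A_T)\to1$.*
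3. *$V(a_T)$ converges in distribution to a uniform variable.*

*Then $\sqrt T(\hat\phi-\phi)=-X_n(\phi)/\lambda+o_p(1)$.*

*Proof.* Fix $c$, and let $\xi_j,X_j,p_j$ denote values at $a_T$. Then $X_{\lfloor ns\rfloor}$ converges weakly to $W_s+\lambda cs$. The $\zeta_j$ share one sign, so
$$
\sum\zeta_j^2\le\max|\zeta_j|\,\Big|\sum\zeta_j\Big|\to_p0.
$$
Consequently, $R_j=\sum_{i\le j}(\xi_i^2-1/n)$ and $\xi_j$ tend to zero in probability, uniformly in $j$.

First, we follow the recursion up to $J=\lfloor(1-\eta)n\rfloor$, for fixed $\eta\in(0,1)$. Put $Z_j=\sqrt{v_j}\,\Phi^{-1}(p_j)$. For fixed $K$, let $\nu$ be the smaller of $J$ and the first $j$ with $|Z_j|>K$. For $j\le\nu$, $p_{j-1}$ lies in a fixed compact subset of $(0,1)$. With probability tending to one, the first entry therefore attains the minimum in $H_j$ at all these steps, and
$$
p_j=p_{j-1}+\xi_jI(p_{j-1})/\sqrt{v_{j-1}}+O(n^{-2}).
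$$
Since $(\Phi^{-1})'=1/I$ and $(\Phi^{-1})''=\Phi^{-1}/I^2$, Taylor's formula gives
$$
Z_j-Z_{j-1}=\xi_j+\omega_j\Big(\xi_j^2-\frac1n\Big)+O\Big(|\xi_j|^3+\frac{|\xi_j|}n+\frac1{n^2}\Big),\qquad \omega_j=\frac{Z_{j-1}}{2v_{j-1}}. \tag{6}
$$
The absolute remainders sum to $o_p(1)$, and $|\omega_j|\le K/(2\eta)$. Thus, uniformly in $i<j\le\nu$,
$$
|Z_j-Z_i|\le|X_j-X_i|+C(j-i)/n+o_p(1). \tag{7}
$$

Split $\{1,\dots,n\}$ into $L$ consecutive groups of nearly equal length. Let $\Omega_L$ be the largest oscillation of $\omega_j$, $j\le\nu$, within a group. Freezing $\omega_j$ at the start of each group yields
$$
\max_{j\le\nu}\Big|\sum_{i\le j}\omega_i\Big(\xi_i^2-\frac1n\Big)\Big|\le\frac{KL}\eta\max_j|R_j|+\Omega_L\sum_{i\le n}\Big(\xi_i^2+\frac1n\Big).
$$
By (7) and the continuity of $W$, the right side vanishes in probability as $T\to\infty$ and then $L\to\infty$. Hence (6) gives $\max_{j\le\nu}|Z_j-X_j|\to_p0$. Since $\max_j|X_j|=O_p(1)$ and $K$ is arbitrary, $Z_J-X_J\to_p0$.

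Second, we control the remaining steps. Let $\chi=\mathbf 1\{p_J>1/2\}$, so that
$$
|p_n-\chi|=\min(p_J,1-p_J)+(1-2\chi)(p_n-p_J).
$$
The variable $H_j(p_{j-1},\xi_j(\phi))-p_{j-1}$ has conditional mean zero. It differs from $p_j-p_{j-1}$ by at most $|\zeta_j|/\sqrt{v_{j-1}}+2n^{-2}$. Moreover, $\sum_{j>J}1/(n\sqrt{v_{j-1}})\le2\sqrt{1-J/n}$. Taking expectations on $A_T$, we obtain
$$
\limsup_T E|p_n-\chi|\le E\,\Phi\Big(-\frac{|W_{1-\eta}+\lambda c(1-\eta)|}{\sqrt\eta}\Big)+C\sqrt\eta .
$$
This bound tends to zero with $\eta$, and so does $\limsup_TP(\chi\ne\mathbf 1\{X_n>0\})$. Therefore $p_n-\mathbf 1\{X_n>0\}\to_p0$.

By conditions 1 to 3, the events $\{p_n\ge V(a_T)\}$ and $\{-X_n(\phi)/\lambda<c\}$ now differ with vanishing probability. The result follows by applying (5) on finite, arbitrarily fine grids of values of $c$, since $X_n(\phi)=O_p(1)$. ∎

### 3.2 Non-randomized estimators with known centre

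For $T\ge16$, put $\ell=\lceil\sqrt T\rceil$, $k=\lceil2\log_2T\rceil$ and $n=T-\ell-k$. The first $\ell$ observations provide a scale. Let $\tilde\phi$ be a point where $\sum_{t\le\ell}u_t(a)$ changes sign, and set
$$
\hat\sigma^2=\frac1\ell+\Big(\frac1\ell\sum_{t\le\ell}w(y_{t-1})^2\Big)\Big(\frac1\ell\sum_{t\le\ell}\psi(\tilde\phi y_{t-1}-y_t)^2\Big).
$$
The last $k$ ratios provide the threshold, which removes the need for randomization. Define $\hat\phi_{w,\psi}$ by (4) and Rule B, with $\Theta=\mathbb R$, $\mathcal G_j=\mathcal F_{\ell+j}$ and
$$
\xi_j(a)=\frac{u_{\ell+j}(a)}{\hat\sigma\sqrt n},\qquad V(a)=2^{-k-1}+\sum_{i=1}^k2^{-i}\,\mathbf 1\{x_{T-k+i}>a\}.
$$

**Theorem 3.1.** *For every $T\ge16$ and every real $\phi$, $\hat\phi_{w,\psi}$ is median unbiased over $\mathcal S$. If $\psi=\operatorname{sign}$, it is median unbiased over $\mathcal M$.*

*Consider the standard case within the corresponding class. If $\psi$ is bounded or is the identity, and $g(s)=E\psi(s-\varepsilon_1)$ has a finite positive derivative at zero, then*
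$$
\sqrt T(\hat\phi_{w,\psi}-\phi)=\frac{1}{d\sqrt T}\sum_{t=1}^Tw(y_{t-1})\psi(\varepsilon_t)+o_p(1),\qquad d=g'(0)E[y_0w(y_0)]. \tag{8}
$$

*Proof.* In both situations, $u_t(\phi)=-w(y_{t-1})\psi(\varepsilon_t)$ is conditionally symmetric. The digits $\mathbf 1\{x_t>\phi\}=\mathbf 1\{\varepsilon_ty_{t-1}>0\}$ are fair given the past, so $V(\phi)$ has the law required by Rule B. Lemma 3.1 gives (2).

For (8), let $\sigma^2=Ew(y_0)^2\,E\psi(\varepsilon_1)^2$ and $\Delta_t(\delta)=u_t(\phi+\delta)-u_t(\phi)$. We have $g(0)=0$ and $|g(s)|\le C|s|$. By dominated convergence, as $\delta\to0$,
$$
E[\Delta_t(\delta)\mid\mathcal F_{t-1}]=w(y_{t-1})g(\delta y_{t-1})=\delta g'(0)y_{t-1}w(y_{t-1})+o_{L^1}(\delta). \tag{9}
$$
Hence $Eu_t(a)$ changes sign strictly at $\phi$, and monotonicity and the ergodic theorem give $\tilde\phi\to_p\phi$. For $|a-\phi|\le\delta$, the value $\psi(ay_{t-1}-y_t)$ lies between $\psi(-\delta|y_{t-1}|-\varepsilon_t)$ and $\psi(\delta|y_{t-1}|-\varepsilon_t)$. The $L^2$ distance between these two bounds vanishes with $\delta$, so $\hat\sigma\to_p\sigma$. Condition 1 of Lemma 3.2 now follows from the FCLT and the ergodic theorem.

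If $\psi$ is the identity, $\Delta_t(\delta)$ equals its conditional mean. If $\psi$ is bounded, monotonicity gives
$$
E\Delta_t(\delta)^2\le2\sup|\psi|\;E\big[w(y_0)^2|g(\delta y_0)|\big]\to0.
$$
With $\delta=c/\sqrt T$, Doob's inequality, (9) and the ergodic theorem give the first part of condition 2, with $\lambda=d/\sigma$. The second part holds with $A_T=\{\hat\sigma\ge\sigma/2\}$, because $E|\Delta_t(\delta)|=|E\Delta_t(\delta)|=O(\delta)$.

Finally, $E|V(a_T)-V(\phi)|\le P(|x_1-\phi|\le|c|/\sqrt T)\to0$, which gives condition 3. ∎

The theorem has three consequences.

First, take $w(y)=y$ and Gaussian innovations. The asymptotic variance in (8) is $\frac\pi2(1-\phi^2)$ for $\psi=\operatorname{sign}$, and $1-\phi^2$ for the identity. At white noise, both improve on the QML and plug-in variances, 2 and 2.06.

Second, when $\psi=\operatorname{sign}$, the functions $p_n$ and $V$ change only at the ratios. Also, $p_n<V$ below all the ratios and $p_n>V$ above them. The estimator is therefore one of the ratios, like that of Hurwicz. Both probabilities in (2) equal one half, and binary search finds the estimator in $O(T\log T)$ operations.

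Third, $\hat\phi_{w,\psi}^{\,h}$ is median unbiased for $\phi^h$ at odd lags $h$. If $\phi\ge0$, the same holds for $\max(\hat\phi_{w,\psi},0)^h$ at every lag.

### 3.3 An estimator with unknown mean

When the mean is unknown, the signs of the innovations are no longer available, and we use their exchangeability instead. For a block $z=(z_0,\dots,z_m)$, put $\bar z=m^{-1}\sum_{t=0}^{m-1}z_t$ and
$$
D(z)=\sum_{t=0}^m(z_t-\bar z)^2,\qquad r(z)=\frac1{D(z)}\sum_{t=1}^m(z_t-\bar z)(z_{t-1}-\bar z).
$$
Set $r(z)=0$ for constant blocks. Note that $|r(z)|<1$.

For a trial value $a$, let $e_t=z_t-az_{t-1}$. Given a permutation $\tau$ of $\{1,\dots,m\}$, rebuild the block from the permuted residuals, and average over $\tau$:
$$
z_0^{a,\tau}=z_0,\qquad z_t^{a,\tau}=az_{t-1}^{a,\tau}+e_{\tau(t)},\qquad \bar r(a;z)=\frac1{m!}\sum_\tau r(z^{a,\tau}).
$$
This is a permutation analogue of the binding function of Gouriéroux, Monfort and Renault (1993). Exactness requires it to be monotone for all data, including blocks that look nothing like an autoregression.

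**Lemma 3.3.** *There is an absolute constant $C_0$ with the following property. If $|a|<1$, $\kappa=1/(1-|a|)$ and $m\ge\max(4,\kappa^2)$, then every non-constant $z\in\mathbb R^{m+1}$ satisfies*
$$
\Big|\frac{\partial}{\partial a}\bar r(a;z)-1\Big|\le\frac{C_0\kappa^2}{\sqrt m}.
$$

*Proof.* Dots denote derivatives in $a$ with $z$ and $\tau$ fixed. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_2$ for the $L^2$ norm under a uniformly random $\tau$. All constants are absolute.

*Step 1: deterministic bounds.* Let $\bar e$ be the mean residual, and define
$$
\mu=\frac{\bar e}{1-a}=\bar z+\frac{z_m-z_0}{m(1-a)},\qquad b_0=z_0-\mu,\qquad b_t=e_t-\bar e\quad(t\ge1). \tag{10}
$$
For $f\in\mathbb R^{m+1}$, write $f_0^\tau=f_0$ and $f_t^\tau=f_{\tau(t)}$. Then
$$
q_t:=z_t^{a,\tau}-\mu=\sum_{s=0}^ta^{t-s}b_s^\tau.
$$
Since $z$ is not constant, $b\ne0$. Rescale $z$ so that $\|b\|=1$ at the given $a$. The identity permutation and Young's inequality give $\sum_t(z_t-\mu)^2\le\kappa^2$. We have $\dot b_t=-(z_{t-1}-\bar z)$ for $t\ge1$ and $\dot b_0=-(z_m-z_0)/(m(1-a)^2)$, so $\|\dot b\|\le3\kappa$. In both $b$ and $\dot b$, the last $m$ coordinates sum to zero.

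Let $D=D(z^{a,\tau})$. Applied to the rebuilt block, (10) returns the vector $b^\tau$. This gives $|b_0|\le3\sqrt D$ and $\sum_{t\ge1}b_t^2\le4D$. Hence $D\ge1/13$ for every $\tau$.

Using $q_t=aq_{t-1}+b_t^\tau$, we also obtain
$$
r(z^{a,\tau})-a=\frac{N-aU^2}{D},\qquad N=\sum_{0\le s<t\le m}a^{t-s-1}b_s^\tau b_t^\tau,\qquad U=q_m-\bar q. \tag{11}
$$
Here $U^2\le D$ and $|\dot D|\le5\sqrt D\,\|\dot q\|$. Differentiating (11) therefore yields
$$
\Big|\frac{\partial}{\partial a}r(z^{a,\tau})-1\Big|\le C\Big(|\dot N|+|U|+|\dot U|+(|N|+|U|)\|\dot q\|\Big). \tag{12}
$$

*Step 2: permutation moments.* Let $f$ and $g$ be unit vectors whose last $m$ coordinates sum to zero. For any coefficients $c=(c_1,\dots,c_m)$, we claim that
$$
\Big\|\sum_{t=1}^mc_tf_t^\tau\Big\|_2\le\frac{C\|c\|}{\sqrt m},\qquad
\Big\|\sum_{0\le s<t\le m}c_{t-s}f_s^\tau g_t^\tau\Big\|_2\le\frac{C\|c\|}{\sqrt m}. \tag{13}
$$
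The first sum has mean zero and variance $(m-1)^{-1}\sum_t(c_t-\bar c)^2\sum_{t\ge1}f_t^2$, where $\bar c$ is the mean coefficient. This proves the first bound, and it covers the terms with $s=0$ in the second.

For the other terms, expand the square. Suppose that $s,t,s',t'$ occupy $i\in\{2,3,4\}$ distinct positions. Then $E[f_s^\tau g_t^\tau f_{s'}^\tau g_{t'}^\tau]$ is a sum over $i$ distinct indices, divided by $m(m-1)\cdots(m-i+1)$. By inclusion and exclusion, that sum is a fixed linear combination of products of unrestricted sums. An unrestricted sum with one factor is zero, and one with two or more factors is at most one in absolute value. The expectation is thus $O(m^{-i})$.

Each pair $(s,t)$ has $O(m^{i-2})$ partners $(s',t')$ of this type. Since $2|c_{t-s}c_{t'-s'}|\le c_{t-s}^2+c_{t'-s'}^2$, the second moment is at most $Cm^{-2}\sum_{s<t}c_{t-s}^2\le C\|c\|^2/m$. This proves (13).

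*Step 3: conclusion.* We have $\sum_{t\ge0}a^{2t}\le\kappa$ and $\sum_{t\ge1}t^2a^{2t-2}\le2\kappa^3$. Then (13) gives
$$
\|N\|_2\le C\sqrt{\kappa/m},\qquad \|\dot N\|_2\le C\sqrt{\kappa^3/m},
$$
$$
\|q_t\|_2\le|a|^t+C\sqrt{\kappa/m},\qquad \|\dot q_t\|_2\le t|a|^{t-1}+3\kappa|a|^t+C\sqrt{\kappa^3/m}.
$$
Hence $E\|q\|^2\le C\kappa$ and $E\|\dot q\|^2\le C\kappa^3$. The same two series show that $|a|^m\le\sqrt{\kappa/m}$ and $m|a|^{m-1}\le C\sqrt{\kappa^3/m}$. Since $|\bar q|\le\|q\|/\sqrt m$, and likewise for its derivative,
$$
\|U\|_2\le C\sqrt{\kappa/m},\qquad\|\dot U\|_2\le C\sqrt{\kappa^3/m}.
$$
Average (12) over $\tau$ and apply the Cauchy–Schwarz inequality. ∎

Now let $m=\lfloor T^{2/5}\rfloor$ and $n=\lfloor T/m\rfloor-1$. Form the blocks $z^{(j)}=(y_{jm},\dots,y_{(j+1)m})$ for $j=0,\dots,n$, and let $\mathcal G_j=\mathcal F_{(j+1)m}$. Define $\hat\phi_E$ by (4) and Rule A, with
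$$
\xi_j(a)=\sqrt{\frac mn}\;\frac{\bar r(a;z^{(j)})-r(z^{(j)})}{\hat\sigma},\qquad \hat\sigma^2=1-r(z^{(0)})^2,\qquad\beta=\frac2{\hat\sigma}\sqrt{\frac mn}.
$$
The parameter space is $\Theta_T=\{a:|a|\le1-C_1T^{-1/10}\}$, and we consider sample sizes for which it is not empty.

**Theorem 3.2.** *If the absolute constant $C_1$ is large enough, then $\hat\phi_E$ is median unbiased over $\mathcal E$ for every $\phi\in\Theta_T$. In the standard case, with arbitrary mean, $\sqrt T(\hat\phi_E-r(1))\to_p0$. Consequently,*
$$
\sqrt T(\hat\phi_E-\phi)\xrightarrow{d}N(0,1-\phi^2).
$$

*Proof.* For large $C_1$, Lemma 3.3 shows that each $\xi_j$ is non-decreasing on $\Theta_T$. For a constant block, $\xi_j$ is identically zero. Given $\mathcal G_{j-1}$, the innovations of block $j$ are exchangeable. So, at $a=\phi$, each rebuilt block has the same conditional law as the observed one. Thus $E[\xi_j(\phi)\mid\mathcal G_{j-1}]=0$, and Lemma 3.1 applies.

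The estimator is invariant to shifts of the series, so in the standard case we may assume $E\varepsilon_t=0$. Let $\gamma=Ey_0^2$. Consider one block, relabelled as $z=(y_0,\dots,y_m)$. By (11),
$$
r(z)-\phi=\frac{\gamma\sqrt m\,Y-R}{D(z)},\qquad Y=\frac1{\gamma\sqrt m}\sum_{t=1}^m\varepsilon_ty_{t-1},\qquad R=m\bar\varepsilon\bar z+\phi(y_m-\bar z)^2 .
$$
Here $EY^2=1-\phi^2$. The variables $Y^2$, $m\bar\varepsilon^2$ and $m\bar z^2$ converge in distribution, and their means converge to the means of the limits. They are therefore uniformly integrable, and so is $R$. Since $D(z)/m\to_p\gamma$, we have $\sqrt m(r(z)-\phi)-Y\to_p0$.

This convergence also holds in $L^2$. Indeed,
$$
4D(z)\ge\sum_t(\varepsilon_t-\bar\varepsilon)^2\ge\tfrac12\sum_{i\le m/2}(\varepsilon_{2i}-\varepsilon_{2i-1})^2.
$$
By Chernoff's bound for non-negative variables, $P(D(z)<c_0m)$ is exponentially small for some $c_0>0$. Since $|r(z)-\phi|\le2$, that event is negligible. On its complement,
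$$
\sqrt m\,|r(z)-\phi|\le C|Y|+C\min(\sqrt m,|R|/\sqrt m)\le C|Y|+C\sqrt{|R|},
$$
and the square of the right side is uniformly integrable.

Next, $\bar r(\phi;z)$ is the conditional expectation of $r(z)$ given $y_0$ and the unordered innovations of the block. The corresponding conditional expectation of $\gamma\sqrt m\,Y$ is
$$
y_0\bar\varepsilon\sum_{t=1}^m\phi^{t-1}+\Big(\sum_{1\le s<t\le m}\phi^{t-s-1}\Big)\frac{\sum_{s\ne t}\varepsilon_s\varepsilon_t}{m(m-1)},
$$
which is bounded in $L^2$. Consequently,
$$
\sqrt m\,\big(\bar r(\phi;z)-r(z)\big)=-Y+o_{L^2}(1). \tag{14}
$$
Across blocks, the errors in (14) are identically distributed martingale differences. Also, $\hat\sigma^2\to_p1-\phi^2$. Doob's inequality and the FCLT give the first part of condition 1 of Lemma 3.2.

Removing from $Y$ the term involving the initial value of its block changes it by $O_{L^2}(m^{-1/2})$. The resulting variables are i.i.d. across blocks and have uniformly integrable squares. The weak law of large numbers, with the monotonicity of partial sums of squares, gives the second part of condition 1.

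By Lemma 3.3, $\zeta_j=c(1+o(1))/(n\hat\sigma)$ uniformly over non-constant blocks, and the proportion of constant blocks vanishes in probability. This gives condition 2, with $\lambda=(1-\phi^2)^{-1/2}$ and $A_T=\{\hat\sigma^2\ge(1-\phi^2)/2\}$. Condition 3 is immediate, and $\beta\to_p0$ because $m/n\to0$. Hence
$$
\sqrt T(\hat\phi_E-\phi)=\frac1{\gamma\sqrt T}\sum_{t=1}^T\varepsilon_ty_{t-1}+o_p(1),
$$
which is also the expansion of $\sqrt T(r(1)-\phi)$. ∎

Thus, for each stationary $\phi$, the median bias is exactly zero from a sample size onward, and that sample size does not depend on the innovation distribution.

## 4 Limits to further improvement

In this section, we bound the efficiency of all median-unbiased estimators. We then turn to general linear processes.

### 4.1 Efficiency bounds

The following bounds assume neither regularity of the estimator nor the existence of a limiting distribution. Put
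$$
c_{\mathcal M}=\frac\pi2,\qquad c_{\mathcal I}=\frac{\pi^2}{4(\pi-1)},\qquad c_{\mathcal S}=c_{\mathcal E}=1.
$$

**Theorem 4.1.** *Let $P$ be a zero-mean stationary Gaussian AR(1) with coefficient $\phi$, and let $\mathcal K$ be one of the four classes. Suppose that, for all large $T$, $\hat\phi_T$ is median unbiased over $\mathcal K$ at all coefficients in a fixed neighbourhood of $\phi$. Then, for every $c>0$,*
$$
\limsup_{T\to\infty}P\big(\sqrt T|\hat\phi_T-\phi|<c\big)\le2\Phi\Big(\frac{c}{\sqrt{c_{\mathcal K}(1-\phi^2)}}\Big)-1 .
$$

*Proof.* By rescaling, take the innovation variance to be one. Choose $\delta=\delta_T\ge c/\sqrt T$ with $\sqrt T\delta\to c$, such that $a=\phi+\delta$ is not an atom of $\hat\phi_T$ under $P$. Then $\{\hat\phi_T<a\}$ has probability exactly $1/2$ under every member of $\mathcal K$ that has coefficient $a$ and is absolutely continuous with respect to $P$.

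Fix a block length $m$. Fix odd, smooth, compactly supported functions $f_1,f_2$ with $E[f_2(\varepsilon_1)\operatorname{sign}(\varepsilon_1)]=0$. For $\mathcal I$, take $f_1=f_2$. For $\mathcal S$ and $\mathcal E$, take $f_2=0$. Put
$$
G(e_1,\dots,e_m)=\sum_{s<t}\phi^{t-s-1}f_1(e_s)f_2(e_t).
$$
Define a law $Q_T$ as follows. The coefficient is $a$, and $y_0$ has the same law as under $P$. The innovations are independent of $y_0$ and form independent blocks of length $m$. Each block has density $1-\delta G$ with respect to the standard normal law, which is positive for large $T$. Any remaining innovations are standard normal.

We claim that
$$
Q_T(\hat\phi_T<a)=\tfrac12. \tag{15}
$$
This is immediate for $\mathcal S$ and $\mathcal E$.

For $\mathcal M$, integrate out the later innovations of a block, using $Ef_2(\varepsilon_1)=0$. The conditional density of $e_t$ given the past then has the form $\Phi'(e)(A+Bf_2(e))$. It gives equal mass to the two half-lines, so $Q_T\in\mathcal M$.

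For $\mathcal I$, the law $Q_T$ need not belong to the class, but it is a signed mixture of members. To see this, note that the relative density of its innovations is a multilinear polynomial in the variables $f_2(e_t)$. For a small $\eta>0$, it is therefore a finite linear combination of the densities
$$
\prod_{t\in B}\big(1+\eta f_2(e_t)\big),\qquad B\subset\{1,\dots,T\}.
$$
Each of these defines independent zero-median innovations. The coefficients sum to one, because all the densities integrate to one. So (15) follows by linearity.

We now expand $\Lambda_T=\log(dQ_T/dP)$ under $P$, where $y_t-ay_{t-1}=\varepsilon_t-\delta y_{t-1}$. Let $S=\sum_t\varepsilon_ty_{t-1}$, summed over a block. That block contributes
$$
\delta(S-G)-\frac{\delta^2}2\Big(\sum_ty_{t-1}^2-2\sum_ty_{t-1}\partial_tG+G^2\Big)+O_{L^1}(\delta^3),
$$
where $G$ is evaluated at the $\varepsilon_t$. Since $y_{t-1}$ does not depend on $\varepsilon_t$, Gaussian integration by parts gives $E\sum_ty_{t-1}\partial_tG=E[SG]$. By the ergodic theorem and the FCLT,
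$$
\Lambda_T\xrightarrow{d}N(-c^2J/2,\;c^2J),\qquad J=E(S-G)^2/m.
$$
By Le Cam's third lemma, the limit under $Q_T$ is $N(c^2J/2,c^2J)$. The Neyman–Pearson lemma and (15) then give $\limsup P(\hat\phi_T<a)\le\Phi(c\sqrt J)$. The same argument applies to the left of $\phi$. Together, the two bounds give
$$
\limsup P\big(\sqrt T|\hat\phi_T-\phi|<c\big)\le2\Phi(c\sqrt J)-1.
$$

It remains to make $J$ small. Terms of $S-G$ belonging to different pairs $(s,t)$ are orthogonal. So, as $m\to\infty$,
$$
(1-\phi^2)J\to E\big(\varepsilon_1\varepsilon_2-f_1(\varepsilon_1)f_2(\varepsilon_2)\big)^2. \tag{16}
$$
This equals one when $f_2=0$. Otherwise, let $f_2$ tend in $L^2$ to $f_*(e)=e-\sqrt{2/\pi}\operatorname{sign}(e)$. This function is orthogonal to the sign, and the approximations can be kept so by subtracting a vanishing multiple of a fixed smooth odd function. We have $Ef_*(\varepsilon_1)^2=E[\varepsilon_1f_*(\varepsilon_1)]=1-2/\pi$.

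For $\mathcal M$, let $f_1$ tend to the identity, so that (16) tends to $2/\pi$. For $\mathcal I$, (16) tends to $1-(1-2/\pi)^2=4(\pi-1)/\pi^2$. In every case the limit is $1/c_{\mathcal K}$. ∎

Theorems 3.1 and 3.2 attain the bound for $\mathcal M$, $\mathcal S$ and $\mathcal E$. For $\mathcal I$, which is the setting of Zieliński (1999), full efficiency is impossible. We do not determine the optimal factor for that class, which lies between 1.15 and 1.57.

### 4.2 General linear processes

The next result is in the spirit of Bahadur and Savage (1956). Rare innovations can determine the autocorrelations of a linear process while leaving almost no trace in a sample.

**Theorem 4.2.** *Fix $T$ and $h\ge1$. Suppose that $\hat\rho$, possibly randomized, is median unbiased for $\rho(h)$ under every moving average of finite order whose innovations are i.i.d. mixtures of two centred normal laws. Then $|\hat\rho|\ge1$ almost surely whenever $(y_0,\dots,y_T)$ has a density.*

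*Proof.* Fix an integer $M\ge2$, a sign $\theta\in\{-1,1\}$ and an integer $L>T+Mh$. Let $\varepsilon_t$ be $N(0,1)$ with probability $q$ and $N(0,q^2)$ otherwise. Its variance is $s^2\ge q$. Put $y_t=y_t'+y_t''$, where
$$
y_t'=q^{-3/4}\sum_{i=0}^{M-1}\theta^i\varepsilon_{t-ih},\qquad y_t''=\frac1{s\sqrt K}\sum_{k=1}^K\varepsilon_{t-kL}.
$$
The variables $y_0'',\dots,y_T''$ are i.i.d. and independent of $(y_0',\dots,y_T')$, because they involve disjoint innovations. Each is conditionally normal, with a variance that tends to one in probability as $K\to\infty$. Choose $K=K(q)$ so that their joint law is within total variation distance $q$ of the standard normal law $P_0$ on $\mathbb R^{T+1}$.

As $q\to0$, $(y_0',\dots,y_T')\to_p0$. Hence the law of the sample tends to $P_0$ in total variation. On the other hand, $\operatorname{Var}(y_t')\ge q^{-1/2}$ and $\operatorname{Var}(y_t'')=1$, so $\rho(h)\to\theta(1-1/M)$.

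Median unbiasedness for the two signs gives $P_0(\hat\rho<1-2/M)\le1/2$ and $P_0(\hat\rho>-1+2/M)\le1/2$. Letting $M\to\infty$,
$$
P_0(|\hat\rho|<1)=P_0(\hat\rho<1)+P_0(\hat\rho>-1)-1\le0 .
$$
Every law with a density is absolutely continuous with respect to $P_0$, which completes the proof. ∎

The median of the lag-$h$ ratios lies in $(-1,1)$ whenever $|y_t|$ is strictly decreasing, an event of positive probability under $P_0$. After rescaling the innovations, the processes above belong to the linear model of Montañés and Ruiz (2026), which restricts neither the order nor invertibility. Their Lemma 3.1 therefore fails at every lag and for every sample size at which the estimator is defined. The results of Zieliński (1999) and Luger (2006), which concern lag one of an AR(1), are unaffected.

## 5 Conclusions

Much of the inefficiency of the Hurwicz estimator can be removed while keeping its exact, distribution-free median unbiasedness. The factor 2.47 falls to the optimal value $\pi/2$ under a zero conditional median, and to 1 under conditional symmetry. With exchangeable innovations and one auxiliary uniform variable, the factor 1 is attainable even when the mean is unknown, outside shrinking neighbourhoods of $\phi=\pm1$. For general linear processes, only degenerate estimators are median unbiased.

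Several questions remain open. The optimal factor for independent, non-identically distributed innovations is only bracketed. Theorem 3.2 is an existence result: we have not evaluated $C_1$, the estimator averages over all permutations of each block, and the unit root is excluded. Finally, exact unbiasedness allows arbitrarily heavy-tailed innovations but does not cover additive outliers. We have not studied the behaviour of the estimators under such outliers, or their dispersion in small samples.

## References

Andrews, D.W.K. (1993). Exactly median-unbiased estimation of first order autoregressive/unit root models. *Econometrica* 61, 139–165.

Andrews, D.W.K., Li, M. and Zheng, Y. (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.

Bahadur, R.R. and Savage, L.J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

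Billingsley, P. (1968). *Convergence of Probability Measures*. Wiley.

Denby, L. and Martin, R.D. (1979). Robust estimation of the first-order autoregressive parameter. *Journal of the American Statistical Association* 74, 140–146.

Gouriéroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. *Journal of Applied Econometrics* 8, S85–S118.

Hansen, B.E. (1999). The grid bootstrap and the autoregressive model. *Review of Economics and Statistics* 81, 594–607.

Hurwicz, L. (1950). Least-squares bias in time series. In T.C. Koopmans (ed.), *Statistical Inference in Dynamic Economic Models*. Wiley.

Koning, N.W. and van Meer, S. (2026). Anytime validity is free: Inducing sequential tests. arXiv:2501.03982.

Luger, R. (2006). Median-unbiased estimation and exact inference methods for first-order autoregressive models with conditional heteroscedasticity of unknown form. *Journal of Time Series Analysis* 27, 119–128.

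Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by betting on the mean of bounded data. arXiv:2608.21694.

Montañés, A. and Ruiz, E. (2026). Robust estimation of the autocorrelation function via forward ratios. arXiv:2607.23744.

Newey, W.K. and Powell, J.L. (1990). Efficient estimation of linear and type I censored regression models under conditional quantile restrictions. *Econometric Theory* 6, 295–317.

Pfanzagl, J. (1970). On the asymptotic efficiency of median unbiased estimates. *Annals of Mathematical Statistics* 41, 1500–1509.

Reschenhofer, E. (2019). Heteroscedasticity-robust estimation of autocorrelation. *Communications in Statistics – Simulation and Computation* 48, 1251–1263.

So, B.S. and Shin, D.W. (1999). Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals. *Econometric Theory* 15, 165–176.

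Zieliński, R. (1999). A median-unbiased estimator of the AR(1) coefficient. *Journal of Time Series Analysis* 20, 477–481.
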